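# Learning with Repercussion Utilities: A Short Convergence Proof and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coucheney, Touati and Gaujal proposed a distributed algorithm that associates mobiles with wireless cells. Their main theorem says that it converges weakly to pure allocations that are Nash equilibria and local maxima of the total payoff. We show that this is false without a further hypothesis, already for three players, and we give a short proof of it in every case where it is true. The algorithm always stops at a pure allocation. It converges weakly to the locally optimal ones if and only if the replicator trajectory from the same initial point accumulates at one of them. This condition holds for almost every game and almost every initial point. The proof rests on one linear supermartingale and one volume estimate.

**Key-words:** Distributed Algorithms, Potential Games, Replicator Dynamics, Stochastic Approximation.

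## 1 Introduction

A mobile within reach of several wireless cells has to choose one, and its choice changes the throughput of the other users. In the scheme of Coucheney, Touati and Gaujal [1], each mobile chooses at random and then reinforces its choice in proportion to its net contribution to the cell, called its *repercussion utility*. Theorem 2 of [1] asserts weak convergence to pure, locally optimal Nash equilibria.

That statement cannot be proved as printed, because it has counterexamples (Section 4.4). The contributions of this paper are as follows.

- First, we give a necessary and sufficient condition for the conclusion of that theorem, valid for all games and all initial points.
- Second, we show that the condition holds for almost every game and almost every initial point.
- Last, we show that neither "almost every" can be dropped. In one example the algorithm starts from the uniform strategy and misses all pure equilibria with probability tending to one.

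Three lines of earlier work are relevant.

The first concerns the update rule, which is the linear reward-inaction scheme studied by Sastry, Phansalkar and Thathachar [2]. Building on Norman [3], Börgers and Sarin [4] showed that it follows the replicator dynamics over bounded horizons but ends at a pure profile. Propositions 4 and 5 below are these classical facts, with direct proofs. Bournez and Cohen [5] warned that such dynamics can stop at non-Nash points, and analyzed a variant in which one player moves at a time.

The second concerns the deterministic dynamics. Kleinberg, Piliouras and Tardos [6] showed that in generic congestion games almost every trajectory leads to a pure equilibrium. Their approach, completed by Panageas and Piliouras [7], combines a spectral analysis with the center-stable manifold theorem. The conclusion of our Proposition 2 is thus known in substance, but our proof needs neither tool. It uses the volume conservation of Eshel and Akin [8], which [1] and Flokas et al. [9] apply to rule out asymptotic stability. As noted in [9], neighborhoods of boundary points have infinite volume. We get around this by observing that the available volume grows only polynomially in time, while convergence is exponential.

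The third concerns the stability of sets of equilibria, for which see Balkenborg and Schlag [10] and Biggar and Papadimitriou [11]. The latter use the probability of playing outside a set as a Lyapunov function. Trapping a learning process by a maximal inequality is also standard (see, for instance, [12]). Our Proposition 3 provides a *linear* Lyapunov function near any face of local maxima, with ties allowed. By linearity it is an exact supermartingale for every step size. This replaces the classification of attractors, the escape theorem and the coupling argument of [1].

We use no result of [1]. The only tools are Doob's inequalities, Lévy's zero-one law, Gronwall's lemma, and the theorems of Liouville and Sard.

## 2 Framework and Model

### 2.1 Allocations and utilities

Each player $n\in\{1,\dots,N\}$ chooses a cell $s_n$ in a finite set $\mathcal I_n$ of size at most $I$. When $L$ is the set of users of cell $i$, each $n\in L$ receives a payoff $u_n(i,L)$. A game is a finite table of such numbers, and "almost every game" refers to Lebesgue measure on these tables.

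Let $F(s)$ be the sum of all payoffs under the allocation $s$. If player $n$ uses cell $i$, whose set of users is $L$, her repercussion utility is
$$r_n(s)=\sum_{m\in L}u_m(i,L)-\sum_{m\in L\setminus\{n\}}u_m(i,L\setminus\{n\}).$$
As in [1], we assume $r_n>0$. This can be arranged by adding a constant to all payoffs.

### 2.2 Mixed strategies and faces

Let $\Delta$ be the set of mixed strategies $q=(q_{n,i})$, with the $\ell^1$ distance. Allocations are identified with its vertices, also called *pure points*. Under $q$, the random allocation $S$ has law $\pi_q(s)=\prod_n q_{n,s_n}$, and we set $F(q)=\mathbb E_qF(S)$.

Nonempty sets $J_n\subset\mathcal I_n$ define a *face* $\Phi=\{q:w(q)=0\}$, where
$$w(q)=\sum_n\sum_{i\notin J_n}q_{n,i}=\tfrac12\operatorname{dist}(q,\Phi).$$
The *face of a point* $p$ is obtained by taking for $J_n$ the support of $p_n$.

Let $\mathcal L$ be the set of pure points that are local maxima of $F$ on $\Delta$. A face is *optimal* if all its vertices lie in $\mathcal L$. In particular, each point of $\mathcal L$ is an optimal face.

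### 2.3 The algorithm

Fix $q(0)=q_0$ and a step size $0<\epsilon\le 1/\max_{n,s}r_n(s)$. At time $t$, draw $S(t)$ from $\pi_{q(t)}$ and set
$$q_{n,i}(t+1)=q_{n,i}(t)+\epsilon\,r_n(S(t))\big(1_{S_n(t)=i}-q_{n,i}(t)\big).\tag{1}$$

For the meaning of weak convergence, [1] refers to the theory of constant-step algorithms [13], in which $\epsilon\to0$ and $\epsilon t\to\infty$. Accordingly, the algorithm *converges weakly* to a set $A$ if, for every $\delta>0$,
$$\lim_{T\to\infty}\ \limsup_{\epsilon\to0}\ \sup_{t\ge T/\epsilon}\ \mathbb P\big(\operatorname{dist}(q(t),A)>\delta\big)=0.\tag{2}$$
We also treat the reading in which $t\to\infty$ first and $\epsilon\to0$ afterwards. Throughout, $C$ denotes constants that do not depend on $\epsilon$ or on time.

## 3 The Potential of the Game

The difference $F(s)-r_n(s)$ is the total payoff of the other players when $n$ is removed. It does not depend on $s_n$, so $F$ is a potential for the game with utilities $r_n$, as observed in [1]. Since $F$ is affine in each player's strategy, every point of $\mathcal L$ is a Nash equilibrium of that game.

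For the same reason, $F(S)-r_n(S)$ is independent of $S_n$. Hence the conditional mean of the increment in (1) is $\epsilon\,b(q(t))$, where
$$b_{n,i}(q)=\operatorname{Cov}_q\big(F(S),1_{S_n=i}\big)=q_{n,i}\,g_{n,i}(q),\qquad g_{n,i}(q)=F(i,q_{-n})-F(q).\tag{3}$$

## 4 Replicator Dynamics and the Algorithm

### 4.1 Replicator dynamics

Let $\bar q(\tau)$ solve the replicator equation $d\bar q/d\tau=b(\bar q)$ with $\bar q(0)=q_0$. This flow preserves the relative interior of every face. Since $\sum_iq_{n,i}g_{n,i}(q)=0$,
$$\frac{d}{d\tau}F(\bar q)=D(\bar q),\qquad\text{where } D(q)=\sum_{n,i}q_{n,i}\,g_{n,i}(q)^2.$$
A point $p$ is stationary exactly when $D(p)=0$, that is, when it is a critical point of $F$ restricted to the face of $p$.

**Definition 1.** A game is *regular* if, at every stationary point $p$:

- (R1) $g_{n,i}(p)\ne0$ whenever $p_{n,i}=0$;
- (R2) the Hessian of $F$ restricted to the face of $p$ is nonsingular. This condition is void if $p$ is pure.

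The next proposition is the usual application of Sard's theorem, in the manner of Harsanyi [14].

**Proposition 1.** *Almost every game is regular.*

*Proof.* Adding a constant $a_{n,i}$ to all payoffs $u_n(i,\cdot)$ adds $\sum a_{n,i}q_{n,i}$ to $F$. The set of irregular games is $\sigma$-compact, hence measurable. By Fubini's theorem, it suffices to show that almost every $a$ makes a given game regular.

Fix one of the finitely many faces. The $a_{n,i}$ with $i\in J_n$ translate the gradient of $F$ on this face by an arbitrary vector. By Sard's theorem, for almost every choice of them, all critical points in the relative interior of the face satisfy (R2). These points are then countably many, and they do not depend on the $a_{n,i}$ with $i\notin J_n$. At each of them, (R1) excludes a single value of each such $a_{n,i}$. ∎

**Proposition 2.** *In a regular game, $\bar q(\tau)$ converges to a point of $\mathcal L$ for almost every $q_0$.*

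*Proof.* We may assume that $q_0$ is in the interior of $\Delta$.

- *A local inequality.* Let $p$ be stationary, and let $J_n$ and $w$ refer to its face. We claim that, for $q$ near $p$,
$$|q-p|^2+|F(q)-F(p)|\le C\,D(q).\tag{4}$$
By (R1), $w(q)\le CD(q)$. For $i\in J_n$, the coordinate $q_{n,i}$ is bounded below, so $g_{n,i}(q)^2\le CD(q)$.

  Consider the map that lists the $q_{n,i}$ for $i\notin J_n$ and the $g_{n,i}(q)$ for $i\in J_n$. It vanishes at $p$. A vector in the kernel of its derivative at $p$ is tangent to the face and lies in the kernel of the Hessian, so it is zero by (R2). Thus $|q-p|$ is at most a constant times the norm of this map, and $|q-p|^2\le CD(q)$. The rest of (4) follows from Taylor's formula:
$$F(q)-F(p)=\sum_n\sum_{i\notin J_n}g_{n,i}(p)\,q_{n,i}+O(|q-p|^2).\tag{5}$$

- *Convergence is exponential.* This is the standard use of a gradient inequality [15]. The function $\tau\mapsto D(\bar q(\tau))$ is nonnegative, integrable and Lipschitz. Therefore
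$$D(\bar q(\tau))^2\le C\,G(\tau),\qquad\text{where } G(\tau)=\int_\tau^\infty D(\bar q),$$
and in particular $D(\bar q(\tau))\to0$. By (4) and compactness, $D$ has finitely many zeros, so $\bar q(\tau)$ converges to one of them, say $p$. For large $\tau$, (4) gives $G=F(p)-F(\bar q)\le-C\,G'$. Hence $G$, then $D(\bar q)$, and then $|\bar q-p|$ decay exponentially.

- *A non-pure $p$ attracts a null set.* Choose $j_n\in J_n$ for each $n$. The coordinates $\xi_{n,i}=\log(q_{n,i}/q_{n,j_n})$, for $i\neq j_n$, map the interior of $\Delta$ diffeomorphically onto some $\mathbb R^\kappa$. In these coordinates the dynamics reads
$$\frac{d\xi_{n,i}}{d\tau}=F(i,\bar q_{-n})-F(j_n,\bar q_{-n}).$$
The right side is bounded and does not depend on $\xi_n$. So the flow has bounded speed and zero divergence, and it preserves volume by Liouville's theorem.

  As $p$ is not pure, some $J_n$ contains an action $i\ne j_n$. Along each trajectory converging to $p$, the coordinate $\xi_{n,i}$ tends exponentially fast to $\alpha=\log(p_{n,i}/p_{n,j_n})$. The basin of $p$ is therefore covered by the closed sets
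$$B_k=\big\{\xi(0):\ |\xi(0)|\le k,\ \ |\xi_{n,i}(\tau)-\alpha|\le ke^{-\tau/k}\text{ for all }\tau\ge0\big\},\qquad k=1,2,\dots$$
At time $\tau$, the image of $B_k$ lies in a box with one side $2ke^{-\tau/k}$ and all other sides $2(k+C\tau)$. The volume of this box tends to $0$, so $B_k$ is null.

- *A pure limit $p$ lies in $\mathcal L$.* Suppose $p_{n,i}=0$ and $g_{n,i}(p)>0$. Then $\bar q_{n,i}$ is positive and eventually increasing, so it cannot tend to $0$. By (R1), all the coefficients $g_{n,i}(p)$ in (5) are therefore negative. Since $|q-p|=2w(q)$, the point $p$ is a strict local maximum. ∎

The next proposition holds in every game, regular or not.

**Proposition 3.** *For each optimal face there is $\delta_0\in(0,1)$ such that $w(q)\le\delta_0$ implies $w(b(q))\le0$.*

*Proof.* Adjacent vertices of the face are both Nash equilibria, so $F$ takes a single value $c$ on the face. Put $h(s)=c-F(s)$, and let $d(s)$ be the number of players with $s_n\notin J_n$. Write $w=w(q)=\mathbb E_q\,d(S)$, and assume $w\le1/(2I)$. By (3),
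$$w(b(q))=\operatorname{Cov}_q\big(F(S),d(S)\big)=-\sum_s\pi_q(s)\,h(s)\,\big(d(s)-w\big).\tag{6}$$
Whenever $h(s)\neq0$, we have $d(s)\ge1$, hence $\frac12\le d(s)-w\le N$. Let $\mu=\mathbb P_q(h(S)>0)$. We show that each $s$ with $h(s)<0$ has probability at most $2Iw\mu$.

Define a vertex $v$ of the face as follows. If $s_n\in J_n$, set $v_n=s_n$. Otherwise let $v_n$ be the most probable action in $J_n$, so that
$$q_{n,s_n}\le w\le 2Iw\,q_{n,v_n}.$$
Because $v\in\mathcal L$, the function $h$ has nonnegative mean under the strategy $(1-\theta)v+\theta s$ for small $\theta>0$. This strategy gives positive probability to $s$, so it also gives positive probability to some $s'$ with $h(s')>0$. The allocation $s'$ comes from $s$ by changing one or more $s_n$ into $v_n$. Thus $\pi_q(s)\le2Iw\,\pi_q(s')\le2Iw\mu$.

Let $\gamma>0$ be a lower bound for the positive values of $h$. Then (6) is at most $-\mu(\gamma/2-Cw)$, which is nonpositive for small $w$. ∎

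### 4.2 The algorithm as a stochastic approximation

**Proposition 4.** *For each $T$, $q(\lceil T/\epsilon\rceil)\to\bar q(T)$ in probability as $\epsilon\to0$.*

*Proof.* By (3), $q(t)=q_0+\epsilon\sum_{j<t}b(q(j))+M(t)$, where $M$ is a martingale with increments $O(\epsilon)$. Doob's inequality gives
$$\mathbb E\max_{t\le k}|M(t)|^2\le C\epsilon^2k.\tag{7}$$
The sequence $\bar q(\epsilon t)$ satisfies the same relation with $O(\epsilon^2t)$ in place of $M(t)$. Up to time $\lceil T/\epsilon\rceil$, both errors tend to $0$ uniformly, in probability. Since $b$ is Lipschitz, Gronwall's lemma concludes the proof. ∎

**Proposition 5.** *Almost surely, $S(t)$ is eventually constant.*

*Proof.* Let $\rho=\min_{n,s}r_n(s)>0$. At any time $t$, pick $s$ with $q_{n,s_n}(t)\ge1/I$ for all $n$. Each time $s$ is played, $1-q_{n,s_n}$ is multiplied by at most $1-\epsilon\rho$. Given the past, $s$ is therefore played forever with probability at least
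$$\prod_{k\ge0}\big(1-(1-1/I)(1-\epsilon\rho)^k\big)^N>0.$$
This bound does not depend on $t$ or on the past. By Lévy's zero-one law, the event that $S(t)$ is eventually constant has probability one. ∎

### 4.3 Convergence of the algorithm

**Theorem 1.** *Consider algorithm (1) in any allocation game with positive repercussion utilities, started from any $q_0\in\Delta$.*

*(a) For every step size, $q(t)$ converges almost surely to a pure point $q(\infty)$.*

*(b) Suppose $\bar q$ has an accumulation point in an optimal face $\Phi$. Then the algorithm converges weakly to $\Phi$. With probability tending to $1$ as $\epsilon\to0$, the limit $q(\infty)$ is a vertex of $\Phi$, hence a local maximum of $F$ and a Nash equilibrium.*

*(c) The algorithm converges weakly to $\mathcal L$ if and only if $\bar q$ has an accumulation point in $\mathcal L$.*

*(d) For almost every game, the condition in (c) holds for almost every $q_0$.*

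*Proof.*

(a) By Proposition 5, a single allocation is played from some time on, and (1) drives $q(t)$ to it.

(b) Fix $0<\delta\le\delta_0$ and $T$, and let $t_0=\lceil T/\epsilon\rceil$. Stop the process $w(q(t))$, $t\ge t_0$, when it first exceeds $\delta$. Since $w$ is linear, Proposition 3 makes the stopped process a nonnegative supermartingale. The maximal inequality and Proposition 4 give
$$\limsup_{\epsilon\to0}\ \mathbb P\Big(\sup_{t\ge T/\epsilon}w(q(t))>\delta\Big)\le\lim_{\epsilon\to0}\frac{\mathbb E\,w(q(t_0))}{\delta}=\frac{w(\bar q(T))}{\delta}.$$
The left side is nonincreasing in $T$. By hypothesis, the right side has lower limit $0$ as $T\to\infty$. This proves (2) for $A=\Phi$. Moreover $w(q(\infty))$ is an integer by (a), so it vanishes whenever it is at most $\delta$.

(c) For sufficiency, apply (b) to a face reduced to one point. Conversely, suppose that $\operatorname{dist}(\bar q(T),\mathcal L)>\delta$. By Proposition 4, the upper limit in (2), with $A=\mathcal L$, then equals $1$ for this $T$. Weak convergence thus forces $\operatorname{dist}(\bar q(T),\mathcal L)\to0$, and $\mathcal L$ is finite.

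(d) Combine Propositions 1 and 2. ∎

**Remark 1.** The proof in [1] works with asymptotically stable faces of stationary points. Such a face is optimal: $F$ is constant on it and nondecreasing along the nearby trajectories, which all approach it. So (b) covers these faces, whatever the ties in the game.

### 4.4 Two counterexamples

Three players each choose between a private cell ($s_n=0$) and a shared cell ($s_n=1$). Put $X=2s_1-1$, $Y=2s_2-1$ and $Z=s_3$. For $\eta\in\{0,1/64\}$, let
$$\varphi(s)=\eta\,(XY-1)+Z\,(2XY-1).$$
A private cell pays $5$. If $k$ players use the shared cell, each receives $5+\varphi(s)/k$. The set of users of the shared cell determines $s$, so this is an allocation game. Since $\varphi$ vanishes when that cell is empty,
$$F=15+\varphi,\qquad r_n(s)=5+\varphi(s)-\varphi(0,s_{-n})>0.$$

Let $x,y,z$ be the means of $X,Y,Z$. By (3), the replicator equations are
$$\dot x=(1-x^2)(\eta+2z)\,y,\qquad\dot y=(1-y^2)(\eta+2z)\,x,\qquad\dot z=z(1-z)(2xy-1).$$
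For $\eta=1/64$, the stationary points are the eight vertices and the two points with $x=y=0$ and $z\in\{0,1\}$. All satisfy (R1) and (R2), so this game is regular. Its pure Nash equilibria are the allocations with $XY=1$ and $Z=1$.

**Proposition 6.**

*(i) Let $\eta=1/64$ and let $q_0$ be uniform. With probability tending to $1$ as $\epsilon\to0$, we have $z(t)\le3/4$ for all $t$, and $z(t)\to0$. So the algorithm never approaches a pure Nash equilibrium.*

*(ii) Let $\eta=0$. For every $q_0$ in a neighborhood of the uniform strategy,*
$$\liminf_{\epsilon\to0}\ \mathbb P\big(q(\infty)\text{ is not a Nash equilibrium}\big)\ge3/16.$$

*Proof.* Let $R=x^2+y^2$ and $V=Re^{32z}$, and let $V_0$ be the initial value of $V$. In case (i), $V_0=0$ and $z(0)=1/2$. In case (ii), take the neighborhood defined by $V_0<1/4$ and $z(0)<2/3$. Let $\sigma$ be the exit time of the algorithm from $U=\{R\le1/2,\ z\le3/4\}$, and let $t_1=\lceil16\epsilon^{-1}\log(1/\epsilon)\rceil$.

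- *The process stays in $U$ until $t_1$.* On $U$ we have $\dot z\le-z/8$ and $\dot R\le(2\eta+4z)R$, hence $\dot V\le2\eta V$. By Taylor's formula, each step before $\sigma$ has conditional mean of $V$ at most $(1+2\eta\epsilon)V+C\epsilon^2$. Therefore, in both cases,
$$\mathbb E\,V(t_1\wedge\sigma)\le e^{2\eta\epsilon t_1}\big(V_0+C\epsilon^2t_1\big)=V_0+o(1),$$
because $e^{2\eta\epsilon t_1}=O(\epsilon^{-1/2})$ in case (i). An exit through $R>1/2$ by time $t_1$ thus has probability at most $2V_0+o(1)$. An exit through $z>3/4$ requires the martingale part of $z$ to exceed $1/12$, which has probability $o(1)$ by (7). Hence $\mathbb P(\sigma>t_1)\ge1-2V_0-o(1)$.

- *Player 3 then abandons the shared cell.* The bound on $\dot z$ gives
$$\mathbb E\big[z(t_1)1_{\sigma>t_1}\big]\le(1-\epsilon/8)^{t_1}\le\epsilon^2.$$
Each use of her private cell multiplies $z$ by $1-5\epsilon$. Given the past, she therefore uses the shared cell at some time $t\ge t_1$ with probability at most $\sum_{k\ge0}z(t_1)(1-5\epsilon)^k=z(t_1)/(5\epsilon)$. So the event that $\sigma>t_1$ and she does so has probability at most $\epsilon/5$. This proves (i).

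- *The case of ties.* Let $\eta=0$. As long as player 3 stays on her private cell, $r_1=r_2=5$. From time $t_1$ until her return, $(x,y)$ thus coincides with the pair driven by the same random draws and the constant reward $5$. Given the past at $t_1$, this pair consists of two independent martingales, with limits in $\{-1,1\}$ by Proposition 5. The two limits agree with probability $(1+x(t_1)y(t_1))/2$, which is at least $3/8$ on $\{\sigma>t_1\}$. With probability at least $\frac38\cdot\frac12-o(1)$, the algorithm therefore ends with $XY=1$ and $Z=0$. There player 3 would gain by deviating. ∎

Part (i) refutes Theorem 2 of [1] however the limits in $t$ and $\epsilon$ are taken, and it shows that exceptional initial points are needed in Theorem 1(d). Part (ii) shows that exceptional games are needed too.

The proof in [1] fails at its first step, where noise is said to carry the process away from unstable equilibria. The noise in a coordinate vanishes with that coordinate. In example (i), player 3 abandons the shared cell before the other two players have coordinated and made it worth using.

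## 5 Conclusion and Future Works

The algorithm of [1] always ends its handovers after finitely many steps. Its weak convergence to locally optimal Nash equilibria is decided by a single replicator trajectory, and it holds generically. The uniform initial strategy used in [1] can be exceptional even in a regular game. In such a game, drawing $q_0$ from any density removes the problem almost surely. We leave open whether the uniform strategy itself succeeds in almost every game.

## References

[1] P. Coucheney, C. Touati, B. Gaujal. A distributed algorithm for fair and efficient user-network association in multi-technology wireless networks. INRIA Research Report 6653, arXiv:0809.3091.

[2] P. S. Sastry, V. V. Phansalkar, M. A. L. Thathachar. Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information. *IEEE Trans. Systems, Man, and Cybernetics* 24 (1994), 769–777.

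[3] M. F. Norman. *Markov Processes and Learning Models*. Academic Press, 1972.

[4] T. Börgers, R. Sarin. Learning through reinforcement and replicator dynamics. *J. Economic Theory* 77 (1997), 1–14.

[5] O. Bournez, J. Cohen. Learning equilibria in games by stochastic distributed algorithms. arXiv:0907.1916.

[6] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

[7] I. Panageas, G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. *ACM EC*, 2016, arXiv:1403.3885.

[8] I. Eshel, E. Akin. Coevolutionary instability of mixed Nash solutions. *J. Mathematical Biology* 18 (1983), 123–133.

[9] L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. arXiv:2010.09514.

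[10] D. Balkenborg, K. H. Schlag. On the evolutionary selection of sets of Nash equilibria. *J. Economic Theory* 133 (2007), 295–315.

[11] O. Biggar, C. Papadimitriou. Sink equilibria and the attractors of learning in games. arXiv:2502.07975.

[12] A. Giannou, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. Survival of the strictest: stable and unstable equilibria under regularized learning with partial information. arXiv:2101.04667.

[13] H. J. Kushner, G. G. Yin. *Stochastic Approximation Algorithms and Applications*. Springer, 1997.

[14] J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. *Int. J. Game Theory* 2 (1973), 235–250.

[15] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. and Math. Phys.* 3 (1963), 864–878.
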